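# Interacting Particle Algorithms with Spread-Out Step Sizes: A Static Criterion for Global Convergence, and Approximate Correlated Equilibria in Smooth Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation reduces the long-run behavior of a noisy particle algorithm to that of a particle diffusion. It does not say whether the algorithm finds the mean-field equilibrium, and the mean-field dynamics can oscillate even when that equilibrium is unique. We study one change to the algorithm: the step size of each particle is multiplied by a fixed speed. We work on the torus, with smooth interactions and at positive temperature. Let $Q$ be the largest fraction of particles whose speeds lie in one octave.

Suppose that the Jacobian of the stationary response map never has a real eigenvalue $\ge1$. We prove that, for small enough $Q$, the mean-field dynamics converges exponentially from every initialization, propagation of chaos is uniform in time, and the last iterate of the $N$-particle algorithm has asymptotic mean squared error $O(1/N)$ in a negative Sobolev norm. No potential, monotonicity or weak coupling is assumed. For pairwise kernels the criterion is also necessary, if contraction is required under every external field and every weaker coupling.

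Without the criterion, we prove that noisy gradient particles have average entropic swap regret $O(Q)$ against any uniformly smooth nonconvex losses, and that this order is sharp. In every smooth game, the law of the last iterate then converges to an approximate correlated equilibrium. Its error is small when the temperature is low, $Q$ is small, and each speed is shared by many particles.

## 1 Introduction

Particle algorithms are used to train wide networks, simulate kinetic equations and compute mixed equilibria of games. They are usually designed through a mean-field equation whose stationary state is the object sought. Karimi, Hsieh and Krause [1] showed that a large class of noisy and biased discrete schemes has the same long-run behavior as the underlying particle diffusion. To pass from there to the mean-field equation, they assume uniform propagation of chaos.

This leaves open whether the mean-field dynamics reaches its stationary state. When forces are not reciprocal, as in games, there is in general no free energy to decrease. Mourrat and Pillaud-Vivien [2] constructed oscillating solutions already for a two-player zero-sum game on $\mathbb R^2$. We therefore ask:

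> *Can a particle algorithm be made to converge using only a static property of the equilibrium problem? What does it compute when that property fails?*

We answer both questions for smooth interactions on the torus at positive temperature. The only change to the algorithm is that particles use different step sizes. This needs no memory and no extra gradients, and it leaves the equilibria unchanged.

**Contributions.**

1. If the Jacobian of the stationary response map has no real eigenvalue $\ge1$ at any measure, then every sufficiently spread-out choice of speeds gives global exponential convergence and uniform propagation of chaos (Theorem 1). Non-real eigenvalues of any size are allowed.
2. For pairwise kernels, such contraction is achievable under all external fields and all weaker couplings exactly when none of these systems has a degenerate equilibrium (Theorem 2).
3. Against any path of uniformly smooth losses, the entropic swap regrets of noisy gradient descent at speeds $1,\frac12,\frac14,\dots$, down to the inverse horizon, have a bounded sum (Theorem 3). This yields approximate correlated equilibria in all smooth games (Corollary 3).

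**Related work.** With a common step size, local convergence is known for zero-sum and linearly monotone games [3, 4]. Global convergence for zero-sum games has been obtained by running the two players on different time scales [5], or by averaging past gradients [6]. These results rely on the zero-sum or monotone structure.

Stabilization by unequal speeds goes back to the linear theorem of Fisher and Fuller [7], and distributed delays are known to damp oscillations [8]. The closest precedent for Theorem 1 is the work of Leslie and Collins [9], which builds on Borkar [10]. They give each player of a finite game its own time scale and obtain convergence in several classes, including Jordan's game [11]. That method requires convergence of the reduced dynamics at each level. We spread the speeds *inside* each population, and no dynamical hypothesis remains. The impossibility theorem of Hart and Mas-Colell [12] does not apply, because our state is larger than the strategy profile, as in [13].

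Correlated equilibria of continuous games can be learned by purpose-built algorithms [14], while gradient descent is known to attain local relaxations of them [15]. Theorem 3 is inspired by the reductions of Dagan et al. [16] and Peng and Rubinstein [17], which mix periodically restarted no-regret learners on separated time scales. The principle that a bounded signal is quiet at most scales also appears in [18]. Our particles use only local gradients and are never restarted.

## 2 Particle Systems with Several Speeds

### 2.1 Equilibria

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $\mathcal P$ be the set of probability measures on it, and fix a temperature $\tau>0$.

**Assumption 1 (smooth interaction).** For some $p\ge1$ and some $C^\infty$ kernel $\beta$ with values in $\mathbb R^d$, the drift is
$$b(x,\mu)=\int\beta(x,y_1,\dots,y_p)\,\mu(dy_1)\cdots\mu(dy_p).$$

We abbreviate $b(\mu)=b(\cdot,\mu)$. For a vector field $h$, put $\mathcal L_h\rho=\tau\Delta\rho-\nabla\cdot(h\rho)$. The *stationary response* $\Pi(\mu)$ is the unique probability density with $\mathcal L_{b(\mu)}\Pi(\mu)=0$. An *equilibrium* is a fixed point of $\Pi$. If $b(\mu)=-\nabla\phi_\mu$, then $\Pi(\mu)\propto e^{-\phi_\mu/\tau}$.

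Fix an integer $m>d/2+6$. An unadorned $\|\cdot\|$ is the norm of $H^{-m}(\mathbb T^d)$, which metrizes weak convergence on $\mathcal P$. On distributions $u$ of zero mass, the Jacobian of $\Pi$ is the compact operator
$$J_\mu u=\mathcal L_{b(\mu)}^{-1}\,\nabla\cdot\big(\Pi(\mu)\,Db(\mu)u\big).$$
Its range consists of smooth functions. An equilibrium $\mu$ is *degenerate* if $1$ is an eigenvalue of $J_\mu$.

### 2.2 The Algorithmic Template

Divide $N=Ln$ particles into $L$ classes of size $n$. Class $j$ has speed $r_j\in(0,1]$, and $j(i)$ is the class of particle $i$. Writing $\hat\mu_k$ for the empirical measure of all particles, we consider
$$x^i_{k+1}=x^i_k+r_{j(i)}\gamma_{k+1}\big\{b(x^i_k,\hat\mu_k)+P^i_{k+1}\big\}+\sqrt{2\tau r_{j(i)}\gamma_{k+1}}\;\xi^i_{k+1}.\tag{SAA}$$
With all speeds equal to one, this is the template of [1] with constant diffusion.

**Assumption 2 (steps, noise and bias).** The steps are deterministic and positive, with $\gamma_k\to0$ and $\sum\gamma_k=\infty$. All variables are adapted to a filtration $(\mathscr F_k)$, and $\xi_{k+1}$ is standard Gaussian and independent of $\mathscr F_k$. The perturbation is $P_{k+1}=U_{k+1}+\varepsilon_{k+1}$, where
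$$\mathbb E[U_{k+1}\mid\mathscr F_k]=0,\qquad \sup_k\mathbb E|U_k|^2<\infty,\qquad \mathbb E|\varepsilon_k|^2\to0 .$$

This covers stochastic gradients, as well as optimistic and proximal updates. The associated diffusion is
$$dX^i_t=r_{j(i)}\,b(X^i_t,\hat\mu_t)\,dt+\sqrt{2\tau r_{j(i)}}\,dW^i_t,\tag{SDE}$$
and its mean-field limit is
$$\partial_t\rho^j_t=r_j\,\mathcal L_{b(\mu_t)}\rho^j_t,\qquad \mu_t=\frac1L\sum_{j=1}^L\rho^j_t.\tag{MF}$$
The stationary states of (MF) are those in which all classes share one equilibrium, whatever the speeds.

We measure the concentration of the speeds by
$$Q=\max_{s>0}\ \frac1L\,\#\{j: s\le r_j<2s\}.$$
Equal speeds give $Q=1$, and $r_j=2^{1-j}$ gives $Q=1/L$. Summing over the octaves on either side of $s$ shows that
$$\frac1L\sum_j\min\Big(\frac{r_j}s,\frac s{r_j}\Big)\le4Q\qquad\text{for all }s>0.\tag{1}$$
We write $r_{\min}$ for the smallest speed.

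## 3 Main Results

### 3.1 Global Convergence

**Assumption 3 (static criterion).** For every $\mu\in\mathcal P$, the operator $J_\mu$ has no eigenvalue in $[1,\infty)$.

**Theorem 1.** *Under Assumptions 1 and 3 there is a unique equilibrium $\mu^\*$. Moreover, there are $Q_0,c,C>0$, depending only on $\beta$, $\tau$ and $m$, such that the following hold whenever $Q\le Q_0$. The constant $C'$ may also depend on the list of speeds, but not on $n$.*

1. *Every solution of (MF) satisfies $\max_j\|\rho^j_t-\mu^\*\|\le Ce^{-cr_{\min}t}$.*
2. *Any two solutions of (MF) satisfy*
$$\max_j\|\rho^j_t-\tilde\rho^j_t\|\le C'e^{-cr_{\min}t}\max_j\|\rho^j_0-\tilde\rho^j_0\|.\tag{2}$$
3. *Start (SDE) from any configuration, and start (MF) from the empirical measures of its classes. Then $\sup_{t\ge0}\mathbb E\|\hat\mu_t-\mu_t\|^2\le C'/N$.*
4. *If Assumption 2 also holds, the iterates of (SAA) satisfy $\lim_{k\to\infty}\mathbb E\|\hat\mu_k-\mu^\*\|^2\le C'/N$.*

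To see the mechanism, consider an oscillation of frequency $\omega$. Particles much slower than $\omega$ ignore it, and particles much faster follow it without delay. Only a fraction $O(Q)$ responds out of phase. The feedback is therefore $\theta J_\mu+O(Q)$ for a *real* $\theta\in[0,1]$, and Assumption 3 says that $I-\theta J_\mu$ is invertible. The proof makes this linear observation global by an induction from the fastest time scale to the slowest.

### 3.2 Necessity of the Criterion

**Theorem 2.** *Fix $\tau>0$ and a smooth pairwise kernel $\beta(x,y)$. Consider all drifts*
$$h(x)+\theta\int\beta(x,y)\,\mu(dy),$$
*where $h$ is a smooth vector field and $0\le\theta\le1$. The following are equivalent.*

- *(a) No member of this family has a degenerate equilibrium.*
- *(b) Every member satisfies Assumption 3.*
- *(c) Every member satisfies (2) for some speeds and some $c,C'>0$.*

### 3.3 Regret Against Arbitrary Losses

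A time-dependent function or vector field is *uniformly smooth* if it is measurable in time and each spatial derivative, including that of order zero, is bounded uniformly in time. Given uniformly smooth losses $\phi_t$, let $\rho_t$ solve
$$\partial_t\rho_t=r\,\mathcal L_{-\nabla\phi_t}\rho_t$$
from any $\rho_0\in\mathcal P$. This is the law of noisy gradient descent at speed $r$.

Put $F_\phi(\rho)=\int\phi\,d\rho+\tau\int\rho\log\rho$, with value $+\infty$ if $\rho$ has no density. The *entropic swap regret* is
$$R_T(r)=\sup_\psi\frac1T\int_0^T\big[F_{\phi_t}(\rho_t)-F_{\phi_t}(\rho_t\psi)\big]\,dt\ \ge0 .$$
The supremum runs over all Markov kernels $\psi$ on $\mathbb T^d$. Thus the comparison may replace each action by any other, however distant.

**Theorem 3.** *For uniformly smooth losses, any speeds, and any $T\ge1/r_{\min}$,*
$$\frac1L\sum_jR_T(r_j)\le CQ,$$
*where $C$ depends only on $d$, $\tau$ and the smoothness bounds. Conversely, for any speeds there is $s>0$ such that the losses $\phi_t(x)=\cos2\pi(x_1-st)$ give*
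$$\liminf_{T\to\infty}\frac1L\sum_jR_T(r_j)\ge c_\tau Q,$$
*where $c_\tau>0$ depends only on $\tau$.*

In particular, at most $C/\epsilon$ of the dyadic speeds in $[1/T,1]$ have regret above $\epsilon$. The losses need no convexity and no regularity in time.

## 4 Applications

### 4.1 Zero-Sum Games and Non-Reciprocal Kinetic Equations

**Corollary 1.** *Let $b(x,\mu)=-\nabla V(x)-\int\nabla_xK(x,y)\,\mu(dy)$, with $V$ and $K$ smooth. Suppose that $\iint K\,du\,du\ge0$ for every signed measure $u$ of zero mass. Then Assumption 3 holds at every $\tau>0$, and Theorem 1 applies.*

The antisymmetric part of $K$ is unrestricted. Langevin descent–ascent for a zero-sum game with payoff $f$ corresponds to $K(x,y)=f(x_1,y_2)-f(y_1,x_2)$, and both players use the same list of speeds. Granular media kernels $K(x,y)=k(x-y)$ are covered whenever $\operatorname{Re}\hat k\ge0$.

### 4.2 Network Games with Negative Feedback

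Consider $p$ players with actions $z_a\in\mathbb T^{d_a}$ and smooth losses $\ell_a(z)$. Each particle carries one action per player, and block $a$ of the drift is
$$-\nabla_{z_a}\ell_a(z_a,\mu),\qquad \ell_a(z_a,\mu)=\int\ell_a(z)\prod_{a'\ne a}\mu^{(a')}(dz_{a'}),\tag{Game}$$
where $\mu^{(a)}$ is the $a$-th marginal. Assumption 1 holds, and each player uses only the gradient of its own loss. The equilibria are the entropy-regularized mixed Nash equilibria.

**Corollary 2.** *Let $\ell_a(z)=V_a(z_a)+f_a(z_a)\sum_{a'}w_{aa'}f_{a'}(z_{a'})$, with $V_a,f_a$ smooth and $w_{aa}=0$. If all principal minors of $w$ are nonnegative, then Assumption 3 holds at every $\tau>0$, and Theorem 1 applies.*

*One example is the cyclic three-player game $\ell_a=\cos(2\pi z_a)\cos(2\pi z_{a+1})$. For $\tau<1/4$, its unique equilibrium is linearly unstable when all speeds are equal.*

This example is a smooth version of Jordan's game [11]. It is neither monotone nor a potential game. Spreading the speeds turns its unstable equilibrium into a global attractor.

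### 4.3 General Smooth Games

At step $k$, let each player independently pick a uniformly random particle and play its own block of that particle. Call the resulting profile $Z_k$.

**Corollary 3.** *Consider any smooth game on a product of tori. Run (SAA) with drift (Game), any speeds and $\tau\le1$, under Assumption 2. Then the law of $Z_k$ converges weakly to a law $\lambda$. For every player $a$ and every measurable map $\psi:\mathbb T^{d_a}\to\mathbb T^{d_a}$,*
$$\int\big[\ell_a(z)-\ell_a(\psi(z_a),z_{-a})\big]\,\lambda(dz)\le\frac{d_a\tau}2\Big(\log\frac1\tau+\sup\|\nabla^2_{z_a}\ell_a\|_{\rm op}\Big)+C\Big(Q+\frac1{\sqrt n}\Big).$$
*The constant $C$ depends only on the game and on $\tau$.*

For any $\epsilon>0$, choosing first $\tau$ and then $Q$ and $n$ makes $\lambda$ an $\epsilon$-correlated equilibrium. The empirical measures may keep fluctuating, and this is the source of the correlation between players.

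## 5 Conclusion

For smooth interactions on the torus at positive temperature, spreading the step sizes turns a static spectral condition into global convergence and uniform propagation of chaos. In games that violate the condition, the same algorithm still reaches approximate correlated equilibria.

These are long-time guarantees, and we make no efficiency claim. The threshold $Q_0$ comes from a compactness argument. The ratio of the largest speed to the smallest is always at least $2^{1/Q-1}$. We do not treat unbounded domains or zero temperature.

## A Properties of Particles in a Common Field

Throughout the appendices, constants $c,C$ do not depend on the speeds, on $L$ or on $n$.

**Lemma A.1.** *Let $h_t$ be uniformly smooth, and let $\mathcal U(t,s)$ be the solution operator of $\partial_t\rho=\mathcal L_{h_t}\rho$. There is $\kappa>0$ such that, for all integers $k\le l$ and all $v$ of zero mass,*
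$$\|\mathcal U(t,s)v\|_{H^l}\le C_{k,l}\,(t-s)^{-(l-k)/2}\,e^{-2\kappa(t-s)}\,\|v\|_{H^k}.$$
*For $\rho\in\mathcal P$ and $l\ge0$, we have $\|\mathcal U(t,s)\rho\|_{H^l}\le C_l\big(1+(t-s)^{-(l+m)/2}\big)$. The constants depend on $h$ only through its smoothness bounds.*

*Proof.* Let $t-s\le3$. Duhamel's formula around the heat semigroup and the singular Grönwall lemma [20, §7.1] give the first bound when $l-k\in\{0,1\}$. Subdividing $[s,t]$ gives it for all $l\ge k$.

Since the drift is bounded, the transition density over one unit of time has a uniform positive lower bound [19]. Each unit of time therefore contracts the $L^1$ norm of zero-mass functions by a fixed factor. For $t-s>3$, use smoothing on the first and last unit intervals and this contraction in between.

For the second bound, write
$$\mathcal U(t,s)\rho=1+\mathcal U(t,s)(\rho-1)-\int_s^t\mathcal U(t,s')\,\nabla\cdot h_{s'}\,ds'$$
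and apply the first. ∎

The next lemma allows the field to depend arbitrarily on the past of the particles.

**Lemma A.2.** *Let $h_t$ be progressively measurable and uniformly smooth, with deterministic bounds. Let*
$$dX^i_t=rh_t(X^i_t)\,dt+\sqrt{2\tau r}\,dW^i_t,\qquad i\le n,$$
*with independent Brownian motions of the same filtration, and let $\hat\rho_t$ be the empirical measure. Let $\bar\rho_t$ solve $\partial_t\bar\rho=r\mathcal L_{h_t}\bar\rho$ pathwise, with $\bar\rho_0=\hat\rho_0$. Then, for every continuous deterministic map $g$ from $\mathbb T^d$ to the unit ball of a separable Hilbert space,*
$$\sup_{t\ge0}\mathbb E\,|\langle g,\hat\rho_t-\bar\rho_t\rangle|^2\le C/n.$$
*In particular, $\sup_t\mathbb E\|\hat\rho_t-\bar\rho_t\|^2\le C/n$.*

*Proof.* Rescale time so that $r=1$. For $s\le t\le s+1$, put $\zeta^s_t=\hat\rho_t-\mathcal U(t,s)\hat\rho_s$. Let $E(t)\le2$ be the supremum of $(\mathbb E|\langle g,\zeta^s_t\rangle|^2)^{1/2}$ over all Hilbert spaces and maps $g$ as in the statement.

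Set $g_u=e^{(t-u)\tau\Delta}g$, so that $|\nabla g_u|\le C(t-u)^{-1/2}$. Itô's formula gives
$$\langle g,\zeta^s_t\rangle=\int_s^t\langle h_u\cdot\nabla g_u,\zeta^s_u\rangle\,du+\frac1n\sum_iM^i,$$
where
$$M^i=g(X^i_t)-g_s(X^i_s)-\int_s^t(h_u\cdot\nabla g_u)(X^i_u)\,du .$$
Each $M^i$ is bounded by $C$ and is a stochastic integral against $W^i$. They are therefore orthogonal, and their average has second moment at most $C/n$.

The map $x\mapsto\delta_x\in H^{-m}$ is continuous and bounded. The $l$-th summand of $\langle h_u\cdot\nabla g_u,\zeta^s_u\rangle$ is obtained by pairing the first factor of
$$\int\delta_x\otimes\partial_lg_u(x)\,\zeta^s_u(dx)$$
with the $l$-th component of $h_u$. This pairing has norm at most $\|h_u\|_{H^m}\le C$, and the integrand is deterministic. Hence
$$E(t)\le Cn^{-1/2}+C\int_s^t(t-u)^{-1/2}E(u)\,du,$$
which gives $E(t)\le Cn^{-1/2}$. Taking $g(x)$ proportional to $\delta_x$ gives $\mathbb E\|\zeta^s_t\|^2\le C/n$.

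For general $t$, put $t_i=\max(t-i,0)$ and write
$$\hat\rho_t-\bar\rho_t=\sum_{i\ge0:\ t_i>0}\mathcal U(t,t_i)\,\zeta^{t_{i+1}}_{t_i}.$$
The term $i=0$ has just been estimated. By Lemma A.1, each term with $i\ge1$ has $L^2(\mathbb T^d)$ norm at most $Ce^{-2\kappa i}\|\zeta^{t_{i+1}}_{t_i}\|$. Summing proves the lemma. ∎

The last lemma is a version of [1, Theorem 1] for our setting.

**Lemma A.3.** *Under Assumptions 1 and 2, (SDE) has a unique invariant law. This law has a density, and the law of $x_k$ converges weakly to it.*

*Proof.* The diffusion is elliptic on a compact torus. It therefore has a unique invariant density, to which it converges uniformly in the starting point.

Fix $T$. For large $k$, choose the largest $k'<k$ with $\sum_{k'<l\le k}\gamma_l\ge T$. Then $k'\to\infty$ and this sum tends to $T$. Run the unperturbed Euler scheme from $x_{k'}$ with the same Gaussian variables. By the discrete Grönwall lemma, its distance from $x_k$ at step $k$ is at most a constant, independent of $k$, times
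$$\max_{k'<k''\le k}\Big|\sum_{k'<l\le k''}\gamma_lP_l\Big|.$$
This tends to zero in $L^2$, by Doob's inequality and Assumption 2. The Euler scheme converges in law to (SDE) at time $T$, uniformly in the starting point. Let $k\to\infty$ and then $T\to\infty$. ∎

## B The Main Theorems

### B.1 The Frozen Feedback Loop

Let $X$ and $Y$ be the zero-mass subspaces of $H^{-m}$ and $H^{-m-1}$, complexified where needed. For $\bar\mu\in\mathcal P$, define
$$A=\mathcal L_{b(\bar\mu)},\qquad Bu=-\nabla\cdot\big(\Pi(\bar\mu)\,Db(\bar\mu)u\big).$$
Then $J_{\bar\mu}=-A^{-1}B$. The operator $B$ maps $X$ into every Sobolev space, with bounds uniform in $\bar\mu$.

We use the frozen-coefficient and small-gain methods of control theory [21]. What we need is an estimate that is uniform over the speeds.

**Lemma B.1.** *Under Assumptions 1 and 3, there are $Q_1,\kappa,C>0$ with the following property. Let $Q\le Q_1$, $\bar\mu\in\mathcal P$, $\sigma>0$ and $\mathcal F=\{j:r_j\ge\sigma\}$. Suppose that, on $[t_0,t_1]$,*
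$$\dot v_j=r_j(Av_j+Bu+f_j),\quad v_j(t_0)=0\quad(j\in\mathcal F),\qquad u=\frac1L\sum_{j\in\mathcal F}v_j+e .$$
*Write $[g]_Z^2=\int_{t_0}^{t_1}\exp\big(2\kappa\sigma(t-t_1)\big)\|g_t\|_Z^2\,dt$. Then*
$$[u]_X+\max_{j\in\mathcal F}[v_j]_X\le C\Big([e]_X+\max_{j\in\mathcal F}[f_j]_Y\Big).$$

*Proof.* Take $\kappa$ from Lemma A.1, uniformly for the fields $b(\mu)$ with $\mu\in\mathcal P$. The resolvent
$$R(z)=\int_0^\infty e^{-zt}e^{tA}\,dt$$
is holomorphic and bounded from $Y$ to $X$ on $\operatorname{Re}z\ge-\kappa$. It satisfies
$$R(z)B-J_{\bar\mu}=-zR(z)J_{\bar\mu},\qquad R(z)B=z^{-1}\big(B+R(z)AB\big).$$
As operators on $X$, these are $O(|z|)$ and $O(1/|z|)$ respectively.

For $\operatorname{Re}s\ge-\kappa\sigma$ and $j\in\mathcal F$, we have $\operatorname{Re}(s/r_j)\ge-\kappa$. We may therefore define
$$G(s)=\frac1L\sum_{j\in\mathcal F}R(s/r_j)B,\qquad\theta(s)=\frac1L\#\{j\in\mathcal F:r_j\ge|s|\}\in[0,1].$$
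Use the first identity when $r_j\ge|s|$ and the second otherwise. By (1),
$$\|G(s)-\theta(s)J_{\bar\mu}\|_{X\to X}\le CQ.$$

The map $(\theta,\bar\mu)\mapsto I-\theta J_{\bar\mu}$ is norm-continuous on the compact set $[0,1]\times\mathcal P$. Its values are invertible, by Assumption 3 and the Fredholm alternative, so the inverses are uniformly bounded. For small $Q_1$, it follows that $(I-G(s))^{-1}$ is holomorphic and uniformly bounded on $\operatorname{Re}s\ge-\kappa\sigma$.

Shift $t_0$ to $0$, extend the inputs by zero after $t_1$, and continue the solution. It grows at most exponentially. For large $\operatorname{Re}s$, its Laplace transform therefore satisfies
$$\hat u=(I-G)^{-1}\Big(\hat e+\frac1L\sum_{j\in\mathcal F}R(s/r_j)\hat f_j\Big),\qquad\hat v_j=R(s/r_j)\big(B\hat u+\hat f_j\big).$$
All these multipliers are bounded and holomorphic on $\operatorname{Re}s>-\kappa\sigma$. The Paley–Wiener and Plancherel theorems give the estimate. ∎

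### B.2 Proof of Theorem 1, Parts 1 and 2

Equation (MF) is a semilinear parabolic system whose nonlinearity is a continuous polynomial from $H^{-m}$ to $H^{-m-1}$. It preserves $\mathcal P^L$, so its solutions are global. They are smooth for $t>0$ and depend smoothly on the initial data [20, Chapter 3]. The linearization along a solution is
$$\dot v_j=r_j\Big(\mathcal L_{b(\mu_t)}v_j-\nabla\cdot\big(\rho^j_t\,Db(\mu_t)u\big)\Big),\qquad u=\frac1L\sum_{j=1}^Lv_j.\tag{Lin}$$
One solution of (Lin) is $v_j=\dot\rho^j$. Since $\rho^j_t$ is a probability measure and $m>d/2+2$,
$$\|\dot\rho^j_t\|\le Cr_j.\tag{3}$$

We first estimate (Lin) on windows where $\mu_t$ is almost constant. We then show that such windows appear at every scale, and finally treat the slowest scale.

**§ Estimate on a quiet window.** Assume $Q\le Q_1$. Let $M\ge4$ be an integer to be chosen; the constants in this step do not depend on it. Let $\sigma>0$ and $t_1\ge2M/\sigma$, put $\bar\mu=\mu_{t_1}$, and suppose that
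$$\|\mu_t-\bar\mu\|\le2/M\qquad\text{for }t\in[t_1-2M/\sigma,\ t_1].\tag{4}$$
Set $t_0=t_1-M/\sigma$, $I_0=[t_0,t_0+2/\sigma]$ and $I_1=[t_1-2/\sigma,t_1]$.

The difference $y=\rho^j-\Pi(\bar\mu)$ solves
$$\dot y=r_j\Big(\mathcal L_{b(\mu_t)}y-\nabla\cdot\big[(b(\mu_t)-b(\bar\mu))\,\Pi(\bar\mu)\big]\Big).$$
Apply Duhamel's formula from time $t_1-2M/\sigma$, together with Lemma A.1 and (4). For $j\in\mathcal F$ and $t\in[t_0,t_1]$, this gives
$$\|\rho^j_t-\Pi(\bar\mu)\|\le Ce^{-2\kappa M}+C/M\le C/M.$$

Let $v$ be any solution of (Lin). Its components in $\mathcal F$ satisfy the equations of Lemma B.1, apart from the initial condition, with $e=\frac1L\sum_{j\notin\mathcal F}v_j$ and
$$f_j=-\nabla\cdot\Big[(b(\mu_t)-b(\bar\mu))v_j+\rho^j_t\,Db(\mu_t)u-\Pi(\bar\mu)\,Db(\bar\mu)u\Big].$$
On $\mathcal P$, the maps $b$ and $Db$ are bounded and Lipschitz, with values in $C^m$ and in the operators from $X$ to $C^m$ respectively. Therefore
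$$\|f_j\|_Y\le\frac CM\big(\|v_j\|+\|u\|\big).$$

Let $\chi$ increase linearly from $0$ to $1$ on $I_0$ and equal $1$ afterwards. Apply Lemma B.1 to $\chi v_j$ and $\chi u$, whose inputs are $\chi e$ and $\chi f_j+\dot\chi v_j/r_j$. For large $M$, the terms $\chi f_j$ are absorbed by the left side. The weight $\exp(\kappa\sigma(t-t_1))$ is at least $e^{-2\kappa}$ on $I_1$ and at most $e^{-\kappa(M-2)}$ on $I_0$. We obtain
$$\|u\|_{L^2(I_1;X)}+\max_{j\in\mathcal F}\|v_j\|_{L^2(I_1;X)}\le\frac C{\sqrt\sigma}\sup_{[t_0,t_1]}\|e\|+Ce^{-\kappa M}\max_{j\in\mathcal F}\frac\sigma{r_j}\|v_j\|_{L^2(I_0;X)}.\tag{5}$$

For $v_j=\dot\rho^j$, (1) and (3) give $\|e\|\le CQ\sigma$ and $(\sigma/r_j)\|v_j\|\le C\sigma$. Thus
$$\|\dot\mu\|_{L^2(I_1;X)}+\max_{j\in\mathcal F}\|\dot\rho^j\|_{L^2(I_1;X)}\le C\sqrt\sigma\,\big(Q+e^{-\kappa M}\big).\tag{6}$$

**§ Descent through the scales.** We claim that, for each $\sigma\in\{1,\frac12,\frac14,\dots\}$,
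$$\int_t^{t+1/\sigma}\|\dot\mu_s\|\,ds\le M^{-2}\qquad\text{for all }t\ge2M/\sigma.\tag{7}$$
For $\sigma=1$, the integral is at most $CQ$ by (1) and (3).

Suppose that (7) holds at scale $\sigma$. Then (4) holds for every $t_1\ge4M/\sigma$, since its window consists of $2M$ intervals of length $1/\sigma$. By (6) and Cauchy–Schwarz,
$$\int_{t_1-2/\sigma}^{t_1}\|\dot\mu_s\|\,ds\le C\big(Q+e^{-\kappa M}\big).$$
Let $C$ be the largest constant met so far. Fix $M$ large enough for the absorption above and for $Ce^{-\kappa M}\le\frac12M^{-2}$. Then fix $Q_0\le Q_1$ with $CQ_0\le\frac12M^{-2}$. For $Q\le Q_0$, both the base case and the passage from $\sigma$ to $\sigma/2$ hold. This proves (7).

**§ Contraction at the slowest scale.** Take the dyadic $\sigma\in(r_{\min}/2,r_{\min}]$. All classes now belong to $\mathcal F$, so the input $e$ vanishes. For a solution of (Lin), set
$$D(t)=\max_j\|v_j\|_{L^2([t-2/\sigma,t];X)}.$$
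By (5), (7) and the choice of $M$,
$$D(t)\le\tfrac12\,D\big(t-(M-2)/\sigma\big)\qquad\text{for }t\ge4M/\sigma.\tag{8}$$

First take $v_j=\dot\rho^j$. By (6) and (8), $D(t)\le C\sqrt\sigma\,e^{-c\sigma t}$ for $t\ge4M/\sigma$. Applying Cauchy–Schwarz on successive windows gives
$$\int_t^\infty\|\dot\rho^j_s\|\,ds\le Ce^{-c\sigma t}.$$
The solution thus converges at this rate to a stationary state. For $t\le4M/\sigma$, the same bound on the distance holds because $\mathcal P$ is bounded.

For a general solution of (Lin), Duhamel's formula and Grönwall's lemma give
$$\max_j\|v_j(t)\|\le Ce^{C(t-s)}\max_j\|v_j(s)\|\qquad(t\ge s).$$
This bounds $D$ up to time $4M/\sigma$, and it gives $\max_j\|v_j(t)\|\le C'D(t)$ for $t\ge2/\sigma$. With (8), we get
$$\max_j\|v_j(t)\|\le C'e^{-c\sigma t}\max_j\|v_j(0)\|,$$
uniformly over the underlying solution of (MF). Since $\mathcal P^L$ is convex, we may integrate this bound along the segment joining two initial conditions. This proves (2). In particular the stationary state is unique, which completes part 1. ∎

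### B.3 Uniform Propagation of Chaos: Parts 3 and 4

Let $\Phi_t$ be the flow of (MF), and let $\hat\rho_t=(\hat\rho^j_t)_j$ collect the empirical measures of the classes. Let $\bar\rho^j$ be as in Lemma A.2, with $h_t=b(\hat\mu_t)$, and put $\rho_t=\Phi_t\hat\rho_0$. Duhamel's formula gives
$$\|\bar\rho^j_t-\rho^j_t\|\le C\int_0^t\|\hat\mu_s-\mu_s\|\,ds.$$
Lemma A.2 and Grönwall's lemma then yield $\mathbb E\|\hat\rho^j_t-\rho^j_t\|^2\le C/n$ for $t\le1$, from any starting configuration.

For general $t$, put $t_i=\min(i,t)$ and telescope:
$$\hat\rho_t-\Phi_t\hat\rho_0=\sum_{i:\ t_i<t}\Big[\Phi_{t-t_{i+1}}\hat\rho_{t_{i+1}}-\Phi_{t-t_{i+1}}\Phi_{t_{i+1}-t_i}\hat\rho_{t_i}\Big].$$
By (2) and the Markov property, the $i$-th term has root mean square at most $C'n^{-1/2}e^{-cr_{\min}(t-t_{i+1})}$. Summing proves part 3, since $N=Ln$.

Now start (SDE) from its invariant law and let $t\to\infty$ in parts 1 and 3. This gives $\mathbb E\|\hat\mu-\mu^\*\|^2\le C'/N$ under that law. The integrand is a bounded continuous function of the configuration, so Lemma A.3 proves part 4. ∎

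### B.4 Proof of Theorem 2

Write $\beta\mu=\int\beta(\cdot,y)\,\mu(dy)$.

*(a) ⇒ (b).* Suppose that, for the member $(h,\theta)$, some $J_\mu$ has an eigenvalue $\lambda\ge1$. Put
$$\nu=\Pi(\mu),\qquad\theta'=\theta/\lambda,\qquad h'=h+\theta\beta\mu-\theta'\beta\nu.$$
The drift of $(h',\theta')$ at $\nu$ equals the drift of $(h,\theta)$ at $\mu$. So $\nu$ is an equilibrium of $(h',\theta')$, and the Jacobian there is $J_\mu/\lambda$. This equilibrium is degenerate.

*(b) ⇒ (c).* This is Theorem 1.

*(c) ⇒ (a).* Suppose that $J_\nu u=u$ at an equilibrium $\nu$, with $u\ne0$ real. With $A$ and $B$ taken at $\nu$, we have $Au+Bu=0$. Hence $v_j\equiv u$ is a constant solution of (Lin), for any speeds. Since $u$ is smooth and $\nu$ is positive, $\nu+\epsilon u\in\mathcal P$ for small $\epsilon$. Apply (2) to the initial conditions $\nu+\epsilon u$ and $\nu$, divide by $\epsilon$, and let $\epsilon\to0$. This gives $\|u\|\le C'e^{-cr_{\min}t}\|u\|$ for all $t$, a contradiction. ∎

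### B.5 Proof of Theorem 3

We first take $r=1$ and $T\ge1$. Extend $\phi$ by zero outside $[0,T]$, and let $\hat\phi$ be its Fourier transform in time.

**§ Splitting the loss.** Let $\bar\phi$ be the time convolution of $\phi$ with $\frac12e^{-|t|}$, and put $\eta=\partial_t\bar\phi$. Then $\phi=\bar\phi-\dot\eta$. The functions $\bar\phi,\eta,\dot\eta$ are uniformly smooth and decay exponentially away from $[0,T]$. Since $\hat\eta=\frac{i\omega}{1+\omega^2}\hat\phi$,
$$\mathcal E:=\|\eta\|^2_{H^{1/2}(\mathbb R;H^m)}\le C\int\min\big(|\omega|,|\omega|^{-1}\big)\,\|\hat\phi(\omega)\|^2_{H^m}\,d\omega.\tag{9}$$

**§ Tracking the smoothed loss.** Let $\nu_t\propto e^{-\bar\phi_t/\tau}$, and write $\mathcal L_t=\mathcal L_{-\nabla\phi_t}$. Define
$$q=-\nabla\cdot(\nu\nabla\eta),\qquad y=\rho-\nu-q.$$
Since $\mathcal L_t\nu=-\nabla\cdot(\nu\nabla\dot\eta)$, the terms containing $\dot\eta$ cancel in the equation for $y$:
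$$\dot y=\mathcal L_ty+g,\qquad g=\mathcal L_tq-\dot\nu+\nabla\cdot(\dot\nu\nabla\eta).$$
Here $\dot\nu=-\tau^{-1}\nu\,(\eta-\langle\eta,\nu\rangle)$. Both $y$ and $g$ have zero mass, and
$$\|\dot\nu_t\|_{L^2}+\|q_t\|_{L^2}+\|g_t\|_{H^2}\le C\|\eta_t\|_{H^m}.$$
By Lemma A.1, $\|y_1\|_{H^2}\le C$, and for $t\ge1$,
$$\|y_t\|_{H^2}\le Ce^{-2\kappa t}+C\int_1^te^{-2\kappa(t-s)}\|\eta_s\|_{H^m}\,ds.$$
Young's inequality and the equation for $y$ now give
$$\int_1^T\big(\|y_t\|_{L^2}^2+\|\dot y_t\|_{L^2}^2\big)\,dt\le C(1+\mathcal E).\tag{10}$$

**§ Bounding the regret.** Fix a Markov kernel $\psi$ and put $Sf=f-\psi f$. Then
$$\|Sf\|_{L^2}\le2\|f\|_\infty\le C\|f\|_{H^m},$$
uniformly in $\psi$. Because $\nu_t$ minimizes $F_{\bar\phi_t}$,
$$F_{\phi_t}(\rho_t)-F_{\phi_t}(\rho_t\psi)\le\tau\,\mathrm{KL}(\rho_t\,|\,\nu_t)-\langle S\dot\eta_t,\nu_t+y_t\rangle-\langle S\dot\eta_t,q_t\rangle .$$
We integrate the three terms over $[1,T]$.

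- The density $\nu_t$ is bounded below, so $\mathrm{KL}(\rho_t|\nu_t)\le C\|q_t+y_t\|^2_{L^2}$. By (10), the first term contributes at most $C(1+\mathcal E)$.
- Integrate the second term by parts in time. The boundary terms are bounded, and $\int_1^T|\langle S\eta,\dot\nu+\dot y\rangle|\,dt\le C(1+\mathcal E)$ by (10).
- Extending the integral of the third term to $\mathbb R$ changes it by at most $C$. By Plancherel's theorem, the extended integral is at most $C\|\eta\|_{H^{1/2}(\mathbb R;H^m)}\|q\|_{H^{1/2}(\mathbb R;L^2)}$. The linear map $f\mapsto\nabla\cdot(\nu\nabla f)$ is bounded from $H^k(\mathbb R;H^m)$ to $H^k(\mathbb R;L^2)$ for $k=0,1$, since $\nu$ and $\dot\nu$ are uniformly smooth. By interpolation it is bounded for $k=\frac12$. So this term also contributes at most $C(1+\mathcal E)$.

On $[0,1]$, entropy is nonnegative and $\int\rho_t\log\rho_t\le2\log\|\rho_t\|_{L^2}\le C\log(2/t)$ by Lemma A.1. This interval contributes at most $C$. Altogether, $TR_T(1)\le C(1+\mathcal E)$.

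**§ Averaging over speeds.** Rescale time and use (9). For $rT\ge1$,
$$R_T(r)\le\frac C{rT}+\frac CT\int\min\Big(\frac{|\omega|}r,\frac r{|\omega|}\Big)\|\hat\phi(\omega)\|_{H^m}^2\,d\omega .$$
Average over the speeds, using (1) with $s=1/T$ and with $s=|\omega|$. Since $\int\|\hat\phi\|^2_{H^m}\,d\omega\le CT$, the upper bound follows.

**§ The lower bound.** Choose $s$ attaining the maximum in the definition of $Q$, and let $f(x)=\cos2\pi x$. For $r\in[s,2s)$, put $\alpha=s/r\in(\frac12,1]$. The law of $x_1-st$ converges to the positive density $\nu_\alpha$ on the circle that satisfies
$$\tau\nu_\alpha'+(f'+\alpha)\nu_\alpha=k_\alpha$$
for a constant $k_\alpha$. Integrating gives $\int f'\nu_\alpha=k_\alpha-\alpha$. Dividing by $\nu_\alpha$ before integrating gives $\alpha=k_\alpha\int\nu_\alpha^{-1}$.

The density $\nu_\alpha$ is not constant, so $\int\nu_\alpha^{-1}>1$ and hence $\int f'\nu_\alpha<0$. By continuity, this holds uniformly for $\alpha\in[\frac12,1]$. A fixed small translation therefore lowers the long-run expected loss by some $c_\tau>0$ and leaves the entropy unchanged. This applies to a fraction $Q$ of the classes, and the others have nonnegative regret. ∎

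## C Proofs of Results for Applications

If $b(\mu)=-\nabla\phi_\mu$, then differentiating $\Pi(\mu)\propto e^{-\phi_\mu/\tau}$ gives
$$J_\mu u=-\tau^{-1}\nu\,\big(\varphi-\langle\varphi,\nu\rangle\big),\qquad\nu=\Pi(\mu),\quad\varphi=D\phi_\mu u.\tag{11}$$

### C.1 Zero-Sum Games and Non-Reciprocal Kinetic Equations

*Proof of Corollary 1.* Here $\varphi=\int K(\cdot,y)\,u(dy)$. If $J_\mu u=\lambda u$ with $\lambda\ge1$ and $u$ real, then
$$0\le\lambda\langle\varphi,u\rangle=-\tau^{-1}\operatorname{Var}_\nu(\varphi).$$
So $\varphi$ is constant, and (11) gives $u=0$. ∎

### C.2 Network Games with Negative Feedback

*Proof of Corollary 2.* Suppose that $J_\mu u=\lambda u$ with $\lambda\ge1$, and put $y_a=\int f_a(z_a)\,u(dz)$. Then $\varphi=\sum_a(wy)_af_a(z_a)$, and $\nu$ is a product measure. Testing (11) against each $f_a$ gives $(I+Dw)y=0$, where $D$ is diagonal with entries $\operatorname{Var}_\nu(f_a)/(\lambda\tau)\ge0$. Expanding in principal minors,
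$$\det(I+Dw)=\sum_{\mathcal S\subseteq\{1,\dots,p\}}\det D_{\mathcal S}\,\det w_{\mathcal S}\ge1 .$$
Thus $y=0$, so $\varphi=0$ and $u=0$.

In the example, $w$ is a cyclic $3\times3$ permutation matrix. Its principal minors of orders one and two vanish, and its determinant is $1$. The uniform law is an equilibrium.

With a common speed $r$, the linearization at the uniform law preserves the functions $\sum_a2y_a\cos(2\pi z_a)$, and acts on them by
$$\dot y_a=-r\big(4\pi^2\tau\,y_a+2\pi^2y_{a+1}\big).$$
The two non-real eigenvalues have real part $r\pi^2(1-4\tau)$, which is positive for $\tau<1/4$. ∎

### C.3 General Smooth Games

*Proof of Corollary 3.* By Lemma A.3, $Z_k$ converges in law to the profile drawn from the stationary diffusion. Its law $\lambda$ has a density.

It suffices to prove the inequality for weakly continuous Markov kernels. Indeed, a measurable map $\psi$ can be replaced by the kernel $x\mapsto\operatorname{law}\psi(x+\epsilon\xi)$, with $\xi$ standard Gaussian. The integrals against $\lambda$ converge as $\epsilon\to0$, because translation is continuous in $L^1$.

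Run (SDE) in stationarity and put $\phi_t=\ell_a(\cdot,\hat\mu_t)$. These losses are adapted and uniformly smooth, with deterministic bounds. Let $\hat\rho^j_t$ be the empirical measure of the $a$-th blocks in class $j$. Since the players choose their indices independently, the left side of the claimed inequality equals
$$\frac1L\sum_j\mathbb E\,\langle\phi_t-\psi\phi_t,\hat\rho^j_t\rangle\qquad\text{for every }t.$$
Apply Lemma A.2 with $h_t=-\nabla\phi_t$ and with $g(x)$ proportional to $\delta_x-\psi(x,\cdot)\in H^{-m}$. It allows us to replace $\hat\rho^j_t$ by $\bar\rho^j_t$ at a cost of $C/\sqrt n$.

Let $\psi'$ be $\psi$ followed by a uniform displacement in a centered cube of side $\sqrt\tau$. Every measure $\rho\psi'$ has density at most $\tau^{-d_a/2}$. Taylor's formula gives
$$|\psi'\phi_t-\psi\phi_t|\le\frac{d_a\tau}{24}\sup\|\nabla^2_{z_a}\ell_a\|_{\rm op}.$$
Since entropy is nonnegative,
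$$\langle\phi_t-\psi\phi_t,\bar\rho^j_t\rangle\le F_{\phi_t}(\bar\rho^j_t)-F_{\phi_t}(\bar\rho^j_t\psi')+\frac{d_a\tau}2\Big(\log\frac1\tau+\sup\|\nabla^2_{z_a}\ell_a\|_{\rm op}\Big).$$
Average over $j$ and over $t\in[0,1/r_{\min}]$. Theorem 3 applies to each realization of $(\phi_t)$ and bounds the averaged free-energy difference by $CQ$. Taking expectations completes the proof. ∎
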